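# A Short Proof of the Reduction to Omniscience in One-Shot Secret Key Agreement for Finite Linear Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Kashyap, Vippathalla and Zhou related one-shot perfect secret key agreement on a finite linear source, under linear public discussion, to omniscience of a linearly reduced source. We give a short proof from the definitions. Every scheme is invariant under shifts of the source by a certain subspace. Dividing out this subspace leaves the scheme intact and turns its discussion, stripped of randomization, into a discussion for omniscience. This proves their reduction theorem in one step, for arbitrary keys and arbitrarily distributed private randomization. Their formula for the communication complexity then follows by a dimension count, provided that each private randomization is absent or has an affine subspace as its support (as when it is uniform). A three-user example over $\mathbb F_5$ shows that the formula is false for unrestricted randomization.

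## I. Introduction

Secret key agreement by public discussion goes back to Maurer [1] and Ahlswede and Csiszár [2]. For many users, Csiszár and Narayan [3] showed that a key of the largest rate can be extracted after omniscience, that is, after every user has learned the whole source. Omniscience may take more discussion than the key requires. The least discussion that supports a longest key is called the communication complexity, and was studied in the asymptotic model by Tyagi [4] and by Mukherjee, Kashyap and Sankarasubramaniam [5].

Courtade and Halford [6] solved the one-shot problem for hypergraphical sources with linear discussion. Chan, Kashyap, Vippathalla and Zhou [7] treated finite linear sources. Their main theorem [7, Theorem 3] says that, whenever omniscience is wasteful, the users can process their observations linearly so as to lower its cost without changing the secrecy capacity or the communication complexity. From it they derive a formula for the communication complexity [7, Corollary 2].

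The proof in [7] has four stages. It first makes the key linear and eliminates the private randomization. It then deletes one dimension of the source, using a change of basis, column operations and an analysis of functional dependence. A capacity theorem resting on results for data exchange [8], [9] converts the loss of entropy into a saving in the cost of omniscience. Finally, the reduction is iterated.

We replace these stages by one construction, which applies to a scheme as it is given. Call a shift of the source *invisible* to a user if it changes neither that user's observation nor the discussion. Such a shift cannot change the key, and so neither can a sum of shifts invisible to different users. The users may therefore work modulo the span of all invisible shifts, and modulo this span they are already omniscient. This proves [7, Theorem 3] in its full stated generality, without appeal to any earlier result.

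The formula [7, Corollary 2] also needs the duality between key agreement and omniscience. We prove this duality by counting dimensions when each private randomization is absent or has affine support. Some restriction is necessary: although [7] allows arbitrary distributions, we show that the formula fails in that generality.

Several ingredients have precedents. The deletion of a single invisible direction is the step taken in [7, Appendix C]. Without randomization, the source modulo our subspace is the maximal common function of Gács and Körner [10] for the users' final views; its linearity was shown in [11] and used in [7, Appendix A]. Extracting a key from the cosets of a linear discussion is standard [7], [12]. A duality between perfect linear key agreement and omniscience, in the presence of wiretapper side information, appears in [13], and uniform randomization is eliminated from linear key relay protocols in [14]. The simplification here comes from removing all invisible directions at once and leaving the scheme itself untouched.

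Section II fixes the model and Section III illustrates the construction. Section IV states the results, and Section V discusses extensions. The remaining proofs are in the Appendix.

## II. Problem formulation

We use the model of [7]. Vectors are rows over $\mathbb F_q$, random variables are set in sans serif, $\ell(\cdot)$ denotes length, and logarithms have base $q$. For a matrix $M$, let $\ker M=\{x: xM=0\}$. Recall that a linear map $g$ is a linear function of a linear map $h$ if and only if $\ker h\subseteq\ker g$. The set of users is $V=\{1,\dots,m\}$, with $m\ge2$.

**Private observation.** A vector $\mathsf x$ is uniform on $\mathbb F_q^d$, and user $i$ observes $\mathsf z_i=\mathsf xM_i$. Put $W_i=\ker M_i$. A *reduction* of $\mathsf z_V$ is a source $\mathsf z'_V$ in which each $\mathsf z'_i$ is a linear function of $\mathsf z_i$.

**Private randomization.** User $i$ generates a vector $\mathsf u_i$ of any finite length, with $\mathsf x,\mathsf u_1,\dots,\mathsf u_m$ mutually independent. We distinguish three models:

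- *Arbitrary* randomization places no condition on the distributions. This is the model stated in [7].
- *Affine* randomization requires the support of each $\mathsf u_i$ to be an affine subspace. This includes uniform distributions and all distributions of full support.
- Randomization is *absent* if every $\mathsf u_i$ is empty.

**Linear public discussion.** For fixed matrices $A_i$ and $B_i$, user $i$ announces
$$\mathsf f_i=\mathsf z_iA_i+\mathsf u_iB_i. \tag{1}$$
Its *view* is then $(\mathsf u_i,\mathsf z_i,\mathsf f_V)$.

**Secret key agreement.** A *scheme* consists of a randomization, a discussion, and a key $\mathsf K$ with values in a finite set $K$, such that
$$H(\mathsf K\mid \mathsf u_i,\mathsf z_i,\mathsf f_V)=0\quad\forall i\in V, \tag{2}$$
$$H(\mathsf K\mid\mathsf f_V)=\log|K|. \tag{3}$$
The key need not be linear. An *outcome* is a pair $(x,u_V)$ with $x\in\mathbb F_q^d$ and each $u_i$ in the support of $\mathsf u_i$. Every outcome has positive probability. Thus (2) says that two outcomes giving some user the same view give the same key.

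Let $c_{\rm S}(\mathsf z_V,r)$ be the largest key length $\log|K|$ subject to $\ell(\mathsf f_V)\le r$. The *secrecy capacity* $c_{\rm S}(\mathsf z_V)$ is the largest key length with no such constraint. The *communication complexity* $r_{\rm S}(\mathsf z_V)$ is the least $\ell(\mathsf f_V)$ among schemes attaining the capacity. These quantities refer to whichever model of randomization is in force.

The maxima exist because $|K|\le q^d$. Indeed, given $(\mathsf x,\mathsf f_V)$, the vectors $\mathsf u_1$ and $\mathsf u_2$ are independent and each determines $\mathsf K$, so $\mathsf K$ is a function of $(\mathsf x,\mathsf f_V)$.

**Omniscience.** A discussion achieves *omniscience* of $\mathsf z_V$ if every view determines $\mathsf z_V$. The least length of such a discussion is $r_{\rm CO}(\mathsf z_V)$. Fixing $\mathsf u_V$ at a value in its support and subtracting the resulting constants preserves omniscience. Hence $r_{\rm CO}$ is the same in all three models and is attained without randomization.

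## III. Motivating example

Consider the binary source of [7, Section III]:
$$\mathsf z_1=(\mathsf x_1,\ \mathsf x_2+\mathsf x_3),\qquad \mathsf z_2=(\mathsf x_1,\ \mathsf x_2+\mathsf x_4),$$
$$\mathsf z_3=(\mathsf x_1+\mathsf x_2,\ \mathsf x_3),\qquad \mathsf z_4=\mathsf x_1+\mathsf x_3+\mathsf x_4.$$
The messages $\mathsf f_1=\mathsf x_2+\mathsf x_3$ and $\mathsf f_2=\mathsf x_2+\mathsf x_4$ let everyone compute the key $\mathsf x_1$.

The only nonzero shift invisible to any user is $n=(0,1,1,1)$, which is invisible to users 1, 2 and 4. Let each user keep just those linear combinations of its observation that are unchanged by adding $n$ to $\mathsf x$. Users 1, 2 and 4 keep everything, while user 3 keeps $\mathsf x_1+\mathsf x_2+\mathsf x_3$. The same two messages now achieve omniscience and still yield the key. This is the reduced source exhibited in [7], and it has been read off directly from the scheme.

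## IV. Main results

The first result holds for every scheme, whether optimal or not.

**Theorem 1.** *Consider a scheme $(\mathsf u_V,\mathsf f_V,\mathsf K)$ for a finite linear source $\mathsf z_V$, with linear discussion and arbitrary randomization. There is a reduction $\mathsf z'_V$ such that the same $(\mathsf u_V,\mathsf f_V,\mathsf K)$ is a scheme for $\mathsf z'_V$, and*
$$r_{\rm CO}(\mathsf z'_V)\le\ell(\mathsf f_V).$$

*Proof.* See Appendix A. ∎

The following consequence contains the main theorem of [7] as its last sentence.

**Corollary 1** (cf. [7, Theorem 3]). *Under linear discussion, in each of the three models of randomization, every finite linear source $\mathsf z_V$ has a reduction $\mathsf z'_V$ with*
$$c_{\rm S}(\mathsf z'_V)=c_{\rm S}(\mathsf z_V),\qquad r_{\rm S}(\mathsf z'_V)=r_{\rm S}(\mathsf z_V),\qquad r_{\rm CO}(\mathsf z'_V)\le r_{\rm S}(\mathsf z_V). \tag{4}$$
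*In particular, if $r_{\rm S}(\mathsf z_V)<r_{\rm CO}(\mathsf z_V)$, then $r_{\rm CO}(\mathsf z'_V)<r_{\rm CO}(\mathsf z_V)$ and $H(\mathsf z'_V)<H(\mathsf z_V)$.*

*Proof.* Apply Theorem 1 to a scheme with key length $c_{\rm S}(\mathsf z_V)$ and discussion length $r_{\rm S}(\mathsf z_V)$. This gives the inequality in (4). The chosen scheme works for $\mathsf z'_V$, and every scheme for $\mathsf z'_V$ works for $\mathsf z_V$. Hence it is optimal for $\mathsf z'_V$ as well, which gives both equalities. Finally, if $H(\mathsf z'_V)=H(\mathsf z_V)$, then $\mathsf z'_V$ determines $\mathsf z_V$, and so $r_{\rm CO}(\mathsf z_V)\le r_{\rm CO}(\mathsf z'_V)\le r_{\rm S}(\mathsf z_V)$. ∎

To turn (4) into a formula, we need to know that omniscience yields a longest key.

**Theorem 2** (cf. [7, Theorem 2]). *For a finite linear source with linear discussion, and with randomization affine or absent,*
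$$c_{\rm S}(\mathsf z_V)=H(\mathsf z_V)-r_{\rm CO}(\mathsf z_V).$$
*Every shortest unrandomized discussion for omniscience yields a key of this length that is linear in $\mathsf z_V$.*

*Proof.* See Appendix B. ∎

**Corollary 2** (cf. [7, Corollary 2]). *Under the assumptions of Theorem 2,*
$$r_{\rm S}(\mathsf z_V)=\min\{r_{\rm CO}(\mathsf z'_V):\ \mathsf z'_V\text{ is a reduction of }\mathsf z_V,\ c_{\rm S}(\mathsf z'_V)=c_{\rm S}(\mathsf z_V)\}. \tag{5}$$
*It is attained by omniscience of a minimizing $\mathsf z'_V$, with a linear key and no randomization.*

*Proof.* Corollary 1 gives "$\ge$". For any $\mathsf z'_V$ allowed in (5), Theorem 2 gives a scheme of the stated kind with key length $c_{\rm S}(\mathsf z_V)$ and discussion length $r_{\rm CO}(\mathsf z'_V)$. This gives "$\le$". ∎

The assumption on the randomization in the last two results cannot simply be dropped.

**Proposition 1.** *With linear discussion and arbitrary randomization, the source $\mathsf z_i=(\mathsf x_i,\mathsf x_{i+1})$ over $\mathbb F_5$, with three users and indices modulo 3, satisfies*
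$$c_{\rm S}\ge\log_5 8>1,\qquad r_{\rm S}\ge3,\qquad r_{\rm CO}=2.$$
*Hence (5) fails in that model.*

*Proof.* See Appendix C. ∎

Without randomization this source has capacity $3-2=1$, by Theorem 2. So Theorems 1 and 2 of [7], like Corollary 2 there, need a restriction on the randomization. The argument in [7, Appendix A] treats the users' views as a finite linear source, which they need not be when the $\mathsf u_i$ are not uniform. Corollary 1 above shows that the main theorem of [7] nevertheless holds exactly as stated.

## V. Extensions

Since Theorem 1 does not require optimality, it also determines the whole tradeoff between key length and discussion length. Under the assumptions of Theorem 2, for every $r\ge0$,
$$c_{\rm S}(\mathsf z_V,r)=\max\{H(\mathsf z'_V)-r_{\rm CO}(\mathsf z'_V):\ \mathsf z'_V\text{ is a reduction of }\mathsf z_V,\ r_{\rm CO}(\mathsf z'_V)\le r\}.$$
Indeed, Theorem 2 achieves each value on the right with at most $r$ symbols of discussion. Conversely, Theorem 1 moves any scheme with at most $r$ symbols to such a reduction, where Theorem 2 bounds its key length. In particular, affine randomization and nonlinear keys give no advantage at any $r$. This recovers [7, Theorem 1] for affine randomization.

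For arbitrary randomization, Corollary 1 shows that the right side of (5) is a lower bound on $r_{\rm S}$, but we have no exact formula. Our proofs use both the linearity of the discussion and exact recovery of the key. They do not settle the questions raised in [7] about nonlinear discussion or about the asymptotic model with vanishing error.

## Appendix

### A. Proof of Theorem 1

With the discussion written as in (1), put
$$L=\bigcap_{i\in V}\ker(M_iA_i),\qquad N=\sum_{i\in V}(W_i\cap L)\subseteq L.$$
Let $\mathsf z'_i$ be a linear function of $\mathsf x$ with kernel $W_i+N$. Since $W_i\subseteq W_i+N\subseteq\ker(M_iA_i)$, the source $\mathsf z'_V$ is a reduction of $\mathsf z_V$, and $\mathsf z_iA_i$ is a linear function of $\mathsf z'_i$. So the messages (1) can be sent from the reduced source.

*The key survives.* Adding a vector of $W_i\cap L$ to $x$, with $u_V$ fixed, preserves the view of user $i$, and hence the transcript and the key. Therefore adding any vector of $N$ preserves the transcript and the key.

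Suppose that outcomes $(x,u_V)$ and $(\tilde x,\tilde u_V)$ give the same value of $(\mathsf u_i,\mathsf z'_i,\mathsf f_V)$. Write $\tilde x=x+n+w$ with $n\in N$ and $w\in W_i$. The outcome $(x+n,u_V)$ has the same transcript and key as $(x,u_V)$. It also gives user $i$ the same original view $(\mathsf u_i,\mathsf z_i,\mathsf f_V)$ as $(\tilde x,\tilde u_V)$ does. So all three outcomes have the same key, and (2) holds for $\mathsf z'_V$. Condition (3) does not involve the source and is unaffected.

*Omniscience is achieved.* Consider the unrandomized discussion $(\mathsf z_jA_j)_{j\in V}$, which has length $\ell(\mathsf f_V)$. Together with $\mathsf z'_i$, it determines $\mathsf x$ modulo
$$(W_i+N)\cap L=(W_i\cap L)+N=N,$$
where the first equality holds because $N\subseteq L$. In turn, $\mathsf x$ modulo $N$ determines every $\mathsf z'_j$. Hence $r_{\rm CO}(\mathsf z'_V)\le\ell(\mathsf f_V)$. ∎

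### B. Proof of Theorem 2

After replacing $\mathsf x$ by its class modulo $\bigcap_iW_i$, we may assume that $\mathsf z_V$ determines $\mathsf x$, so that $H(\mathsf z_V)=d$.

*Achievability.* Take an unrandomized discussion for omniscience of length $r_{\rm CO}$, and let $L$ be its kernel as a function of $\mathsf x$. Given the transcript, $\mathsf x$ is uniform on a coset of $L$. A linear projection onto $L$ maps each such coset bijectively onto $L$. The projection of $\mathsf x$, which every user can compute, is therefore a key of length $\dim L\ge d-r_{\rm CO}$.

*Converse.* Take any scheme with affine or absent randomization. The support of $\mathsf u_iB_i$ is a coset of a subspace $D_i$. Put
$$L=\{x: xM_iA_i\in D_i\ \ \forall i\in V\},\qquad N=\sum_{i\in V}(W_i\cap L).$$
Fix a transcript $f$ of positive probability. A value $x$ occurs with $f$ exactly when each $f_i-xM_iA_i$ lies in the support of $\mathsf u_iB_i$. These values form a coset of $L$.

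Let $(x,u_V)$ and $(x+n,\tilde u_V)$ be outcomes with transcript $f$, where $n\in W_i\cap L$. In the second outcome, replace $\tilde u_i$ by $u_i$. The new outcome again has transcript $f$. User $i$ cannot distinguish it from the first outcome, and any other user cannot distinguish it from the second. So the first and second outcomes have the same key.

The case $n=0$ shows that, given $f$, the key is a function of $x$. The general case shows that this function is invariant under $N$. By (3), all $|K|$ values occur with $f$, and so
$$\log|K|\le\dim L-\dim N. \tag{6}$$

Now $L$ is defined by linear equations each of which involves a single $\mathsf z_i$. Choose $d-\dim L$ independent ones, and let the users announce the corresponding linear forms. Since the coordinates of $\mathsf z_V$ determine $\mathsf x$, some $\dim N$ of them define a map that is injective on $N$. Let the users announce these as well.

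If user $i$ cannot distinguish $x$ from $x+n$ after these announcements, then $n\in W_i\cap L\subseteq N$ by the first set, and then $n=0$ by the second. So omniscience is achieved, and by (6),
$$r_{\rm CO}\le d-\dim L+\dim N\le d-\log|K|. \qquad ∎$$

### C. Proof of Proposition 1

Let each $\mathsf u_i$ be uniform on $\{0,1\}\subset\mathbb F_5$, and let
$$\mathsf f_i=\mathsf x_i+2\mathsf x_{i+1}+\mathsf u_i,\qquad \mathsf K=(\mathsf u_1,\mathsf u_2,\mathsf u_3).$$
User $i$ can compute
$$2\mathsf f_{i+2}-\mathsf f_{i+1}-4\mathsf x_i+\mathsf x_{i+1}=2\mathsf u_{i+2}-\mathsf u_{i+1}.$$
The four possible pairs $(\mathsf u_{i+1},\mathsf u_{i+2})$ give the distinct values $0,1,2,4$, so every user recovers $\mathsf K$. The map $x\mapsto(x_i+2x_{i+1})_i$ has determinant $1+2^3\ne0$ in $\mathbb F_5$. Thus $\mathsf f_V$ is uniform for each value of $\mathsf K$, and (3) holds with $|K|=8$. Hence $c_{\rm S}\ge\log_58>1$.

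In any scheme with at most two symbols of discussion, some user is silent. By symmetry, let it be user 3. Put $\mathsf y_i=(\mathsf u_i,\mathsf z_i)$. Since $\mathsf f_i$ is a function of $\mathsf y_i$, the usual two-user bound [1], [2] applies:
$$\log|K|=H(\mathsf K\mid\mathsf f_1,\mathsf f_2)\le I(\mathsf y_1;\mathsf y_2\mid\mathsf f_1,\mathsf f_2)\le I(\mathsf y_1;\mathsf y_2\mid\mathsf f_1)\le I(\mathsf y_1;\mathsf y_2)=1.$$
Such a scheme does not attain the capacity, so $r_{\rm S}\ge3$.

Finally, the messages $\mathsf x_1+\mathsf x_2$ and $\mathsf x_2+\mathsf x_3$ achieve omniscience, whereas a single symbol tells its sender nothing new. So $r_{\rm CO}=2$. Taking $\mathsf z'_V=\mathsf z_V$ shows that the right side of (5) is at most $2$, while its left side is at least $3$. ∎
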